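# The Price of External Regret in Two-Player Games with Proxy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The proxy-Lagrangian of Cotter, Jiang and Sridharan handles non-differentiable constraints with a non-zero-sum game: one player trains against surrogates, while the other is rewarded according to the true constraints. Its $T^{-1/2}$ guarantee asks the second player to minimize swap regret. The guarantee known from external regret alone, for a different game, is $T^{-1/4}$.

We prove that no redesign of the game closes this gap, even with an arbitrary action set and arbitrary bounded payoffs. If the players have external regrets $\epsilon_\theta$ and $\epsilon_\lambda$, with sum $\epsilon$, then the worst-case error of the best possible game is

$$\Theta\left(\epsilon+\sqrt{\frac{\epsilon}{\ln(e+\epsilon_\theta/\epsilon_\lambda)}}\right).$$

The lower bound holds for strictly feasible linear problems with two constraints, after optimal reweighting of the iterates.

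Full swap regret, however, is more than is needed. With $m$ constraints, $m+1$ deviations suffice in the original game, and $m$ do not. This improves the rate from $\sqrt{m\log m/T}$ to $\sqrt{\log m/T}$.

## 1 Introduction

Our subject is the problem

$$\min_{\theta\in\Theta} g_0(\theta)\qquad\text{s.t.}\qquad g_i(\theta)\le 0\quad\text{for all } i\in[m],$$

where the constraints can be evaluated but not optimized directly. Constraints on a classifier's prediction rates are the usual example. Training instead uses *proxies* $\tilde g_i\ge g_i$, such as hinge upper bounds.

We normalize so that $g_0\in[0,1]$ and $-1\le g_i\le\tilde g_i\le1$. Each model has a *true vector* and a *proxy vector*, indexed from zero:

$$x(\theta)=(g_0,g_1,\dots,g_m)(\theta),\qquad z(\theta)=(g_0,\tilde g_1,\dots,\tilde g_m)(\theta).$$

All distributions are finitely supported. Let $v^*$ be the infimum of $\mathbb E[g_0]$ over distributions with $\mathbb E[\tilde g_i]\le0$ for all $i$, which we assume exist. A problem has *margin* $\gamma>0$ if some model has $\tilde g_i\le-\gamma$ for all $i$. It is *linear* if $\Theta$ is a simplex and all of these functions are linear.

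Cotter, Jiang and Sridharan (2019), henceforth CJS, generate candidate models by playing a game, and then select the best mixture of them with a linear program. We therefore judge a set of candidates by its best mixture.

**Definition 1.** The *error* of a finite set $S\subseteq\Theta$ is

$$\operatorname{err}(S)=\min_{P\text{ on }S}\ \max\left\{\mathbb E_P[g_0]-v^*,\ \max_{i\in[m]}\mathbb E_P[g_i]\right\}.$$

In the CJS game, $\lambda$ lies in the probability simplex $\Delta^{m+1}\subset\mathbb R^{m+1}$. The $\theta$-player minimizes $\langle\lambda,z(\theta)\rangle$, and the $\lambda$-player maximizes $\sum_{i\ge1}\lambda_ig_i(\theta)$. For a fixed margin, their Theorem 2 bounds the error linearly in the first player's external regret and the second player's *swap* regret. When $\tilde g=g$, their Theorem 1 gets a linear bound from external regret alone. We ask whether proxies force this difference.

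### 1.1 Dealing with Arbitrary Games

External regret is easily seen to be insufficient in the CJS game itself. Take two models $\theta^\pm$ with true vectors $(0,\frac13,\pm1)$ and the common proxy vector $(0,1,1)$. Add a third model with $x=z=(1,-1,-1)$. Play $(\theta^+,e_2)$ with probability $\frac13$, and $(\theta^-,e_0)$ otherwise. Both players' functions average to $\frac13$, and neither player gains from a fixed action. Yet every model played violates the first constraint by $\frac13$.

This example only rules out one game. One might reshape the multiplier space, reward violations nonlinearly, or let the $\lambda$-player guess the optimal value. To cover all such designs, we retain only the two features that motivate proxies. The $\theta$-player faces a nonnegative combination of the objective and the proxies, and the $\lambda$-player is paid according to true values.

**Definition 2.** A *proxy game* consists of a set $\Lambda$, weights $w(\lambda)\in\mathbb R_+^{m+1}$ with $\|w(\lambda)\|_1\le1$, and payoffs $u(\lambda,x)\in[-1,1]$. On a given problem, the $\theta$-player minimizes $\langle w(\lambda),z(\theta)\rangle$, and the $\lambda$-player maximizes $u(\lambda,x(\theta))$.

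No continuity or convexity is assumed. The bounds on $w$ and $u$ fix the units of regret. The game is chosen before the problem, but may depend on $m$, the margin and the regret levels.

**Definition 3.** A joint distribution of $(\theta,\lambda)$ is an *$(\epsilon_\theta,\epsilon_\lambda)$-coarse correlated equilibrium* (CCE) if, for all $\theta^*\in\Theta$ and $\lambda^*\in\Lambda$,

$$\mathbb E\langle w(\lambda),z(\theta)-z(\theta^*)\rangle\le\epsilon_\theta,\tag{1}$$

$$\mathbb E\big[u(\lambda^*,x(\theta))-u(\lambda,x(\theta))\big]\le\epsilon_\lambda.\tag{2}$$

Its error is that of the set of models in its support. We write $\epsilon=\epsilon_\theta+\epsilon_\lambda$.

For the empirical distribution of a run, (1) and (2) are exactly bounds on the two average external regrets.

### 1.2 Contributions

Our main result, in Section 3, determines up to absolute constants the smallest error that any proxy game can guarantee for its CCEs. At equal regrets it is $\Theta(\sqrt\epsilon)$. Thus no proxy game admits the linear guarantee of CJS with external regret in place of swap regret.

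In Section 4, we show how little must be added to recover a linear guarantee. It suffices to control $m+1$ particular deviations, and no smaller family works in the CJS game. The resulting multiplier update takes $O(m)$ time, needs no eigenvector, and has regret $O(\sqrt{\log m/T})$. Pooling the equilibria of two games also suffices. Section 5 collects these results, and the appendices contain the proofs.

## 2 Related Work

Cotter et al. (2019) asked whether swap regret is necessary, and studied the question experimentally. The closest theoretical work is by Narasimhan, Cotter and Gupta (2019). They obtain a $\tilde O(T^{-1/4})$ rate from external regret, using ordinary multipliers $\lambda\in\mathbb R_+^m$ with $\|\lambda\|_1\le R$. In our units, their game has

$$w(\lambda)=\frac{(1,\lambda)}{1+R},\qquad u(\lambda,x)=\frac1R\sum_{i\ge1}\lambda_ix_i.$$

Adding $1+R$ times (1) to $R$ times (2), and using $g\le\tilde g$, gives

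$$\mathbb E[g_0]+R\max\left\{0,\max_i\mathbb E[g_i]\right\}\le v^*+(1+R)\epsilon.\tag{3}$$

The choice $R=\epsilon^{-1/2}$ yields error $O(\sqrt\epsilon)$. We know of no earlier matching lower bound, even for this game.

Our proof starts from the dual description of correlated equilibria (Hart and Schmeidler, 1989). It then eliminates the unknown payoffs by summing inequalities around a cycle, a device familiar from mechanism design (Rochet, 1987). The algorithm of Section 4 instantiates the reduction of Gordon, Greenwald and Marks (2008). Bernasconi, Castiglioni and Celli (2024) study a related shortcoming of external regret in constrained bandits.

### 2.1 Alternative Approaches

Our lower bound concerns what follows from the two external regrets in a single proxy game. It does not say that every algorithm with low external regret converges slowly. Gradient descent, for example, controls additional deviations (see Soleymani, Farina and Jaillet, 2026), which a tailored analysis may exploit.

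There are also two ways to leave the model. One can pay both players according to the proxies, at the cost of enforcing the relaxed constraints instead of the true ones. Or one can play several games, as in bisection over the objective value or in Section 4.1.

## 3 Starting Point: External Regret

For $\epsilon_\theta,\epsilon_\lambda\in(0,1]$, define

$$\ell=\ln\left(e+\frac{\epsilon_\theta}{\epsilon_\lambda}\right),\qquad \psi=\epsilon+\sqrt{\epsilon/\ell}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $m\ge2$ and $\epsilon_\theta,\epsilon_\lambda\in(0,1]$. For every proxy game, there is a linear problem with margin $1$ that has an $(\epsilon_\theta,\epsilon_\lambda)$-CCE of error at least $c\psi$.*

*Proof.* In Appendix A. ∎

Regrets of order $T^{-1/2}$ can therefore certify no better than $T^{-1/4}$. Since the hard problems are linear, averaging parameters instead of mixing models does not help. Extra effort by the $\lambda$-player helps very little: error $O(\epsilon_\theta)$ requires $\epsilon_\lambda\le\exp(-\Omega(1/\epsilon_\theta))$.

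Here is the idea of the proof. Suppose that a game guarantees error $\delta$. For every set of models with larger error, duality supplies a deviation for each player and an *exchange rate* between their payoffs. Problems with loose proxies force the game to contain an action that responds strongly to a violation of size $2\delta$. On problems with exact proxies, this action costs the $\theta$-player only $O(\delta)$, which limits how much it can pay the $\lambda$-player. These two requirements are compatible only if the exchange rate falls geometrically as the optimal value rises. Bounded payoffs limit how far it can fall.

The logarithm produced by this argument is real.

**Theorem 2.** *For all $m\ge1$ and $\epsilon_\theta,\epsilon_\lambda\in(0,1]$, there is a proxy game with finite $\Lambda$ in which every $(\epsilon_\theta,\epsilon_\lambda)$-CCE of every problem has error at most $36\psi$. No margin is needed.*

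*Proof.* In Appendix B. ∎

In this game, the $\lambda$-player announces a lower bound on $v^*$ together with multipliers meant to certify it, and has exponential utility for the announced bound. The game serves to establish tightness, and we do not claim that it is efficient to play.

## 4 Beyond External Regret

Return to the CJS game. For a family $\Phi$ of maps from $\Delta^{m+1}$ to itself, the $\lambda$-player's *$\Phi$-regret* is

$$\max_{\phi\in\Phi}\ \mathbb E\sum_{i=1}^m\big(\phi(\lambda)_i-\lambda_i\big)g_i(\theta).$$

Swap regret uses all left-stochastic matrices. Let $\Phi_0$ consist of just these $m+1$:

$$\phi_0(\lambda)=e_0,\qquad \phi_j(\lambda)=\lambda+\lambda_0(e_j-e_0)\quad\text{for } j\in[m].$$

**Theorem 3.** *In the CJS game:*

1. *On a problem with margin $\gamma$, every distribution that satisfies (1) and has $\Phi_0$-regret at most $\epsilon_\lambda$ has error at most $4\epsilon/\gamma$.*
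2. *Let $\Phi$ be any family of at most $m$ maps, linear or not. Some linear problem with margin $1$ has a distribution with no $\theta$-regret, no $\Phi$-regret, and error at least $1/(8m)$.*

*Proof.* In Appendix C. ∎

The first part isolates the inequalities on which the CJS proof rests. When $m=1$, both maps in $\Phi_0$ are constant. External regret then suffices, so the requirement $m\ge2$ in Theorem 1 is sharp.

The family $\Phi_0$ has a convenient property: for any $p\in\Delta^{m+1}$, the vector $p$ is itself a fixed point of $\sum_jp_j\phi_j$. The usual stationary-distribution computation therefore disappears.

> **Algorithm 1.** Initialize $\lambda^{(1)}$ to be uniform, and set $\eta=\sqrt{2\ln(m+1)/T}$. For $t\in[T]$:
>
> 1. Obtain $\theta^{(t)}$ from the $\theta$-player, whose loss is $\langle\lambda^{(t)},z(\cdot)\rangle$.
> 2. Draw a conditionally unbiased estimate $\hat g\in[-1,1]^m$ of the true constraints at $\theta^{(t)}$.
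> 3. Set $\zeta^{(t)}_0=-\sum_{i\ge1}\lambda^{(t)}_i\hat g_i$, and $\zeta^{(t)}_j=\lambda^{(t)}_0\hat g_j$ for $j\in[m]$.
> 4. Update $\lambda_j^{(t+1)}\propto\lambda_j^{(t)}\exp(\eta\zeta_j^{(t)})$ for $j=0,\dots,m$.

**Lemma 1.** *With probability at least $1-\beta$, the empirical distribution of Algorithm 1 has $\Phi_0$-regret at most $2\sqrt{2\ln((m+1)/\beta)/T}$.*

*Proof.* In Appendix C. ∎

At fixed confidence, the error is thus $O\big((\epsilon_\theta+\sqrt{\log m/T})/\gamma\big)$. The corresponding CJS bound has $\sqrt{m\log m/T}$.

For non-convex problems, the new dependence on $m$ is optimal. Grønlund, Larsen and Mathiasen (2019), extending Klein and Young (1999), construct bounded matrix games with $m$ rows in which every mixture of $T$ columns is $\Omega(\sqrt{\log(m/T)/T})$ from optimal. This holds for $\log m\le T\le c'm$, with $c'$ an absolute constant. Take the columns as models with objective $0$, and the shifted and rescaled rows as constraints. Adding a model with $x=z=(1,-1,\dots,-1)$ supplies margin $1$ and changes this lower bound by only a constant factor.

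### 4.1 Shrinking across Two Games

The CJS shrinking program can also be applied to candidates pooled from separate runs. This circumvents Theorem 1 through the standard device of mixing with a strictly feasible point.

**Lemma 2.** *For every $\gamma\in(0,1]$, there are two proxy games with the following property. On any problem with margin $\gamma$, take one $(\epsilon_\theta,\epsilon_\lambda)$-CCE of each, where $\epsilon\le\gamma/2$. The union of their supports has error at most $3\epsilon/\gamma$.*

*Proof.* In Appendix C. ∎

## 5 Overall Picture

For a fixed margin and comparable regrets, the worst-case errors are as follows.

| Setting | Regret of the $\lambda$-player | Error | Source |
|---|---|---|---|
| No proxies | External | $O(\epsilon)$ | CJS |
| One constraint | External | $O(\epsilon)$ | Theorem 3 |
| CJS game, $m\ge2$ | External | $\Theta(1)$ | Section 1.1 |
| **Best proxy game, $m\ge2$** | **External** | $\Theta(\sqrt\epsilon)$ | **Theorems 1 and 2** |
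| CJS game | $m+1$ deviations | $O(\epsilon)$ | Theorem 3 |
| Two proxy games, pooled | External | $O(\epsilon)$ | Lemma 2 |

For a single training run, one can replace the CJS multiplier update with Algorithm 1 and leave the $\theta$-update and shrinking step unchanged. The output is still a mixture of at most $m+1$ models.

## A Proof of the Lower Bound

### A.1 Reductions and Duality

It suffices to treat $m=2$. Further constraints and their proxies can be fixed at $-1$, and their contributions cancel in (1).

We may also let the objective range over $[-120,120]$. Applying the given game to $(g_0+120)/240$ defines a game for such problems, with $w_0$ divided by $240$. The regrets are unchanged, and an error guarantee grows by a factor of at most $240$.

Suppose, then, that every CCE of every linear problem with margin $1$ has error at most $\delta$. We show that $\delta=\Omega(\psi)$. Since $\psi\le4$, we may assume that $\delta$ is a power of two and is smaller than a suitable absolute constant.

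Define the *levels* $V=\delta\mathbb Z\cap[0,\frac12]$ and the grid $G=(\delta/6)\mathbb Z^2\cap[-1,1]^2$. For a level $v$ and a *slope* $\nu\in\{1,2,3,4\}$, let

$$p_{v,\nu}(b)=(v+7\delta-b_1-\nu b_2,\ b_1,\ b_2),\qquad b\in[-1,1]^2.$$

Let $X$ be the finite set of all points $p_{v,\nu}(b)$ with $b\in G$. Every $x\in X$ has $|x_0|\le6$. We use two further points,

$$h=(10,\tfrac12,\tfrac12),\qquad s=(120,-1,-1).$$

Every model played below has its true vector in $X\cup\{h,s\}$. Choose a finite subset of $\Lambda$ that approximates every action's payoffs on this set to within $\epsilon_\lambda/2$. An $(\epsilon_\theta,\epsilon_\lambda/2)$-CCE of the restricted game, supported on such models, is an $(\epsilon_\theta,\epsilon_\lambda)$-CCE of the original. Halving $\epsilon_\lambda$ changes $\psi$ by only a constant factor, so **we assume that $\Lambda$ is finite**. From now on actions may be mixed, with $w$ and $u$ extended linearly.

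A *test problem* is a finite list of models $(x,z)$ that includes $(s,s)$, extended linearly to the simplex over the list. It has margin $1$. Some of the listed models are designated *playable*, and we require the playable set to have error greater than $\delta$. By assumption, no CCE is supported on playable models.

**Lemma 3.** *Every test problem has a certificate $(\sigma,r,y)$. Here $\sigma$ is an action, $r>0$, and $y$ is a convex combination of all listed proxy vectors with positive coefficients. For every playable $(x,z)$ and every action $\lambda$,*

$$u(\lambda,x)-u(\sigma,x)+\epsilon_\lambda<r\big(\langle w(\lambda),z-y\rangle-\epsilon_\theta\big).\tag{4}$$

*In particular,*

$$u(\lambda,x)\ge u(\sigma,x)\quad\Longrightarrow\quad\langle w(\lambda),z-y\rangle>\epsilon_\theta+\epsilon_\lambda/r>0.\tag{5}$$

*Proof.* Form a finite matrix whose rows are pairs of a playable model $(x,z)$ and a pure action $\lambda$. It has two kinds of columns:

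- for each listed proxy vector $z^*$, the entries $\langle w(\lambda),z-z^*\rangle-\epsilon_\theta$;
- for each pure action $\lambda^*$, the entries $u(\lambda^*,x)-u(\lambda,x)-\epsilon_\lambda$.

No distribution over rows is a CCE, so each has positive expectation in some column. By the minimax theorem, some distribution over columns is positive against every row. This remains true after a small perturbation giving it full support.

Let $r$ be the ratio of its masses on the first and second kinds of columns. Let $y$ and $\sigma$ be the corresponding conditional averages. This gives (4) for pure $\lambda$, and hence for mixed $\lambda$. ∎

### A.2 Actions That Every Game Must Have

Write $|w|=w_1+w_2$. Call an action *lenient* if its weights satisfy $|w|\le6w_0$. The next lemma is the only place where proxies differ from true constraints.

**Lemma 4.** *For each $i\in\{1,2\}$, there is an action $\tau_i$ with $w(\tau_i)\ne0$ such that*

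$$u(\tau_i,x)>u(\lambda,x)\qquad\text{for all lenient }\lambda\text{ and all }x\in X\text{ with }x_i\ge2\delta.$$

*Proof.* Let $\lambda^h$ maximize $u(\cdot,h)$, and put $w^h=w(\lambda^h)$. Consider the test problem listing only $(h,h)$ and $(s,s)$, with the first playable. Playing $(h,h)$ against $\lambda^h$ gives no $\lambda$-regret, so it must violate (1). Hence $\langle w^h,h-s\rangle>0$, that is,

$$\tfrac32|w^h|>110\,w^h_0.\tag{6}$$

Now add a playable model $(x,(x_0,1,1))$ for every $x\in X$ with $x_i\ge2\delta$. All playable models violate constraint $i$ by at least $2\delta$, so this is again a test problem. Let $(\tau_i,r,y)$ be its certificate. Taking $\lambda=\tau_i$ in (5) shows that $w(\tau_i)\ne0$.

Write

$$y=h+\alpha(q-h)+t(s-h),\qquad q=(a,1,1),\quad |a|\le6,\quad\alpha,t\ge0.$$

Applying (5) to $(h,h)$ and $\lambda^h$ gives

$$\alpha\langle w^h,q-h\rangle<t\langle w^h,h-s\rangle\le\tfrac32t|w^h|.$$

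By (6), $\langle w^h,q-h\rangle\ge\frac12|w^h|-16w_0^h\ge\frac14|w^h|>0$. Therefore $\alpha\le6t$.

For the weights $w$ of any lenient action, and any $x\in X$, we now have

$$\langle w,y-h\rangle\ge-16\alpha w_0+(110-9)tw_0\ge0,$$

$$\langle w,(x_0,1,1)-h\rangle\le-4w_0+3w_0\le0.$$

So $\langle w,(x_0,1,1)-y\rangle\le0$, and the contrapositive of (5) proves the claim. ∎

**Lemma 5.** *For every $x=(a,-4\delta,-4\delta)\in X$, some action maximizing $u(\cdot,x)$ has $|w|<w_0/2$.*

*Proof.* Let $o=(a-2\delta,0,0)$. List $(x,x)$, $(s,s)$ and $(o,o)$, with the first two playable. Every mixture of those two is suboptimal by at least $2\delta$, so this is a test problem.

Take a mixed Nash equilibrium of the finite game restricted to playable models, and let $w$ be the weights of its $\lambda$-strategy. It is not a CCE of the full problem, so the $\theta$-player must gain by deviating to $o$. Its equilibrium loss is at most $\langle w,x\rangle$. Hence $\langle w,x-o\rangle>0$, which says that $|w|<w_0/2$.

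It follows that $\langle w,s-x\rangle\ge114w_0-|w|>0$. The equilibrium therefore plays only $x$, and its $\lambda$-strategy maximizes $u(\cdot,x)$. ∎

### A.3 A Family of Problems with Exact Proxies

Fix a level $v$ and a slope $\nu$. Put $p=p_{v,\nu}$, $o=(v,0,0)$ and $n=(1,1,\nu)$. The problem $J(v,\nu)$ lists $s$, $o$ and $p(b)$ for all $b\in G$, each with proxy vector equal to its true vector. All but $o$ are playable.

Every playable $x$ has $\langle n,x-o\rangle\ge7\delta$. Since $v^*\le v$, the mean $\bar x$ of a mixture with error at most $\delta$ would have $\langle n,\bar x-o\rangle\le6\delta$. So $J(v,\nu)$ is a test problem. Fix a certificate $(\sigma,r,y)$ for it.

For $W\in\mathbb R^3_+$, define $\omega(W)=(W_1-W_0,\ W_2-\nu W_0)$. Then

$$\langle W,p(b)-o\rangle=7\delta W_0+\langle\omega(W),b\rangle.\tag{7}$$

Write $y=to+(1-t)\bar y$, where $0<t<1$ and $\bar y$ is a mixture of playable points. Put $\bar b=(\bar y_1,\bar y_2)\in[-1,1]^2$. Since $\langle n,\bar y-o\rangle\ge7\delta$, we have $\bar y\ge p(\bar b)$ coordinatewise.

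**Lemma 6.** *Let $Q\subseteq[-1,1]^2$ be a convex set containing $\bar b$, and let $W\in\mathbb R_+^3$ and $a\ge0$. If $\langle W,p(b)-y\rangle>a$ on $Q$, then $\langle W,p(b)-o\rangle>a$ on $Q$.*

*Proof.* For $b\in Q$, we have $p(tb+(1-t)\bar b)-y\le t(p(b)-o)$ coordinatewise. Take the inner product with $W$ and divide by $t$. ∎

**Lemma 7.** *The weights $w=w(\sigma)$ satisfy*

$$7\delta w_0>\epsilon_\theta+\epsilon_\lambda/r,\qquad\|\omega(w)\|_1<7\delta w_0.$$

*In particular, $\sigma$ is lenient and $\delta>\epsilon_\theta/7$.*

*Proof.* Taking $\lambda=\sigma$ in (5) gives $\langle w,p(b)-y\rangle>\epsilon_\theta+\epsilon_\lambda/r$ at the corners of the square, and hence throughout it. Apply Lemma 6, and evaluate (7) at $b=0$ and at the minimizing corner. The last two claims follow from $|w|\le(5+7\delta)w_0$ and $w_0\le1$. ∎

Let $W^i=w(\tau_i)$ and $Q_i=\{b\in[-1,1]^2:b_i\ge2\delta\}$. Because $\sigma$ is lenient, Lemma 4 lets us apply (5) with $\lambda=\tau_i$ at the corners of $Q_i$. By convexity,

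$$\langle W^i,p(b)-y\rangle>0\qquad\text{for all }b\in Q_i.\tag{8}$$

Call a slope $\nu$ *regular* if $\|\omega(W^i)\|_\infty\ge W^i_0/2$ for both $i$. For each $i$, at most one integer $\nu$ satisfies $|W^i_2-\nu W^i_0|<W^i_0/2$. Thus at least two of the four slopes are regular, and **we use only regular slopes from now on**. For these,

$$0<\|W^i\|_1\le6W^i_0+2\|\omega(W^i)\|_\infty\le14\|\omega(W^i)\|_\infty.\tag{9}$$

We next show that the $\theta$-player's deviation in the certificate must be close to the optimum $o$.

**Lemma 8.** *For a regular slope, $\|y-o\|_\infty\le200\delta$.*

*Proof.* Put $d=y-o$, so that $\langle n,d\rangle\ge0$.

We first show that $d_i<16\delta$ for $i\in\{1,2\}$. We may assume that $d_i>2\delta$, which implies $\bar b\in Q_i$. Let $j$ be the other index, and write $W=W^i$, $\omega=\omega(W)$ and $M=\|\omega\|_\infty>0$. By (7), (8), Lemma 6 and $W_0\le2M$,

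$$14\delta M+\langle\omega,b\rangle>0\qquad\text{on }Q_i.$$

Taking $b_i=2\delta$ and $b_j=\pm1$ gives $|\omega_j|<16\delta M<M$, so $|\omega_i|=M$. Taking $b_i=1$ and $b_j=0$ then gives $\omega_i=M$.

Now use (8) at $b_i=2\delta$, $b_j=d_j$. Since $\langle W,d\rangle=W_0\langle n,d\rangle+\langle\omega,(d_1,d_2)\rangle$,

$$0<\langle W,p(b)-o\rangle-\langle W,d\rangle\le14\delta M+M(2\delta-d_i).$$

This proves $d_i<16\delta$.

For the remaining bounds, apply (5) to $x=p(-4\delta,-4\delta)$ and the action of Lemma 5. Its weights are proportional to $(1,c_1,c_2)$, with $c_1,c_2\ge0$ and $c_1+c_2<\frac12$. We obtain

$$d_0+c_1d_1+c_2d_2<x_0-v\le27\delta.$$

Together with $\langle n,d\rangle\ge0$, this gives

$$(1-c_1)d_1+(\nu-c_2)d_2>-27\delta.$$

Both coefficients lie in $[\frac12,4]$, so $d_1,d_2>-2(27+64)\delta=-182\delta$. Finally, $d_0\ge-d_1-\nu d_2>-80\delta$ and $d_0<27\delta+91\delta$. ∎

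### A.4 Comparing Exchange Rates

Let $W=W^1$, which does not depend on $v$ or $\nu$. Associate with $J(v,\nu)$ the number $\kappa=r\|W\|_1$, and set $C=6000$.

**Lemma 9.** *For every level and every regular slope,*

$$\frac{\epsilon_\lambda}{410\,\delta}<\kappa<60.\tag{10}$$

*Moreover, let $\kappa$ and $\kappa'$ belong to $J(v,\nu)$ and $J(v',\nu')$, where the slopes are regular and distinct and $D=v'-v\ge C\delta$. Then*

$$\kappa'\left(\epsilon_\theta+\frac{\epsilon_\lambda}{\kappa}\right)\le\frac{C\delta^2}{D}\,\kappa.\tag{11}$$

*Proof.* **Lower bound on $\kappa$.** Let $x=p(2\delta,\beta)$, with $(2\delta,\beta)\in G$. By (8), the two numbers $\langle W,p(2\delta,\pm\beta)-y\rangle$ are positive. By Lemma 8, their sum is

$$2\langle W,p(2\delta,0)-y\rangle\le410\,\delta\|W\|_1.$$

Each is therefore at most this quantity. Lemma 4 and (4) now give

$$0<u(\tau_1,x)-u(\sigma,x)<410\,\delta\kappa-\epsilon_\lambda,\tag{12}$$

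which proves the first inequality of (10).

**Upper bound on $\kappa$.** By (7), (9) and Lemma 8, some corner $b$ of the square has

$$\langle W,p(b)-y\rangle\le\left(207\delta-\tfrac1{14}\right)\|W\|_1\le-\tfrac1{30}\|W\|_1.$$

Apply (4) there with $\lambda=\tau_1$. Payoffs differ by at most $2$, so $-2<-\kappa/30$.

**Comparison.** Use primes for the objects belonging to $J(v',\nu')$, and put $\beta=D/(\nu'-\nu)$. Then $(2\delta,\beta)\in G$, and the point

$$x=p_{v,\nu}(2\delta,\beta)=p_{v',\nu'}(2\delta,\beta)$$

is playable in both problems.

Let $w=w(\sigma)$. Lemma 7 and (7) give $\|w\|_1\le7w_0$ and $\langle w,x-o\rangle\le14\delta w_0$. Using Lemma 8 for the primed problem,

$$\langle w,y'-x\rangle=w_0D+\langle w,y'-o'\rangle-\langle w,x-o\rangle\ge w_0(D-1414\delta)\ge w_0D/2.$$

We now compare three actions at $x$:

$$\frac{r'w_0D}{2}<u(\sigma',x)-u(\sigma,x)<u(\tau_1,x)-u(\sigma,x)<410\,\delta\kappa.$$

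The first inequality is (4) for the primed problem, with $\lambda=\sigma$. The second is Lemma 4, since $\sigma'$ is lenient. The third is (12).

Substituting the lower bound on $w_0$ from Lemma 7 gives

$$r'(\epsilon_\theta+\epsilon_\lambda/r)D<5740\,\delta^2\kappa.$$

Since $r'\ge\kappa'$ and $r'/r=\kappa'/\kappa$, this implies (11). ∎

### A.5 Proof of Theorem 1

We apply (11) along increasing sequences of levels, alternating between two regular slopes.

**Dependence on $\epsilon_\lambda$.** We claim that at every level $v\le\frac14$, for either slope,

$$\kappa>\frac{\epsilon_\lambda}{32C\delta^2}.\tag{13}$$

Let $K$ be the least integer with $2^{-K-3}<C\delta$. Start at $v_0=v$, and put $v_{k+1}=v_k+2^{-k-3}$ for $0\le k<K$. These are all levels, because $\delta$ is a power of two and the increments sum to less than $\frac14$.

Write $\kappa_k$ for the associated numbers, and set

$$\xi_k=2^{k+4}C\delta^2\kappa_k/\epsilon_\lambda.$$

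Dropping $\epsilon_\theta$ from (11) gives $\xi_{k+1}\le\xi_k^2$. If (13) failed, then $\xi_0\le\frac12$, and so

$$\xi_K\le2^{-2^K}<2^{-1/(8C\delta)}.$$

But (10) gives $\xi_K>\delta$, a contradiction for small $\delta$. This proves (13). Since $\kappa<60$, it follows that $\delta=\Omega(\sqrt{\epsilon_\lambda})$.

**Dependence on $\epsilon_\theta$.** We show that $\delta^2=\Omega(\epsilon_\theta/\ell)$. As $\ell\ge1$, we may assume that $\delta^2\le\epsilon_\theta$.

Let $D$ be the least multiple of $\delta$ that is at least $7C\delta^2/\epsilon_\theta$. Since $\epsilon_\theta<7\delta$ by Lemma 7,

$$C\delta\le D\le8C\delta^2/\epsilon_\theta.$$

Take $N=\lfloor1/(4D)\rfloor$ steps of length $D$, starting from level $0$. By (11), each step divides $\kappa$ by at least $7$. Using (10) at the first level and (13) at the last,

$$7^N\le1920\,C\delta^2/\epsilon_\lambda\le1920\,C\epsilon_\theta/\epsilon_\lambda.$$

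Hence $N+1=O(\ell)$. On the other hand, $N+1>1/(4D)\ge\epsilon_\theta/(32C\delta^2)$, which gives the claim.

Combining these two bounds with $\delta>\epsilon_\theta/7$, we conclude that

$$\delta=\Omega\left(\epsilon_\theta+\sqrt{\epsilon_\lambda}+\sqrt{\epsilon_\theta/\ell}\right)=\Omega(\psi).\qquad∎$$

## B Proof of the Matching Upper Bound

**Proof of Theorem 2.** Set

$$\delta=\max\left\{12\epsilon,\ 5\sqrt{\epsilon/\ell}\right\},\qquad L=\min\{\ell,\ 2/\delta\},\qquad\alpha=L\delta/2\le1.$$

Then $L\delta^2\ge24\epsilon$. We show that the error is at most $3\delta\le36\psi$. Errors never exceed $1$, so assume that $\delta\le1$.

An action is a pair $\lambda=(v,\mu)$. Here $v$ ranges over a finite grid in $[0,1]$ that includes both endpoints and has spacing at most $\delta$. The vector $\mu$ ranges over a finite $\delta$-net of $\Delta^{m+1}$ in the $1$-norm. Say that $\lambda$ is *valid* at $x$ if $\langle\mu,x-ve_0\rangle\ge\delta$. Define

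$$w(\lambda)=\frac{\alpha}{\max\{\alpha,\mu_0\}}\,\mu,\qquad 
u(\lambda,x)=\begin{cases}-\frac\delta4e^{-Lv}&\text{if }\lambda\text{ is valid at }x,\\-1&\text{otherwise.}\end{cases}$$

Fix a problem, and put $u^*=-\frac\delta4e^{-Lv^*}$ and $A=2e^{Lv^*}$. We claim that for all $\lambda$ and all true vectors $x$,

$$\langle w(\lambda),x-v^*e_0\rangle\ge\frac{\alpha\delta}2+A\big(u(\lambda,x)-u^*\big).\tag{14}$$

If $\lambda$ is invalid, the left side is at least $-1$ and the right side is at most $\delta-2\le-1$.

If $\lambda$ is valid, put $t=v-v^*$. The left side is at least $\|w\|_1\delta+w_0t$, while

$$A(u-u^*)=\tfrac\delta2\left(1-e^{-Lt}\right)\le\min\{\delta/2,\ \alpha t\}.$$

When $\mu_0\ge\alpha$, we have $w_0=\alpha$, so the left side is at least $\alpha\delta+\alpha t$. When $\mu_0<\alpha$, we have $w=\mu$, so it is at least $\delta+\min\{0,\alpha t\}$. Both cases give (14).

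Now suppose that a CCE has error greater than $3\delta$. By the minimax theorem, some $\mu^*\in\Delta^{m+1}$ satisfies $\langle\mu^*,x(\theta)-v^*e_0\rangle>3\delta$ throughout its support. Round $\mu^*$ to the net, and round $v^*$ up to the grid. The resulting action is valid throughout the support and earns at least $u^*$. By (2), $\mathbb E[u]\ge u^*-\epsilon_\lambda$.

By (1), the inequality $x\le z$ and the definition of $v^*$, the left side of (14) has expectation at most $\epsilon_\theta$. Taking expectations in (14) therefore gives

$$L\delta^2\le4\epsilon_\theta+8e^L\epsilon_\lambda\le12\epsilon_\theta+8e\,\epsilon_\lambda<24\epsilon,$$

a contradiction. ∎

## C Proofs of the Linear Guarantees

**Proof of Theorem 3.** *Part 1.* We follow the CJS argument. The bound on $\Phi_0$-regret says that

$$\mathbb E\sum_{i\ge1}\lambda_ig_i\ge-\epsilon_\lambda,\qquad\mathbb E[\lambda_0g_j]\le\epsilon_\lambda\quad\text{for }j\in[m].$$

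Let $\bar\lambda=\mathbb E[\lambda]$. Combining the first inequality with (1) and $g\le\tilde g$ gives

$$\mathbb E[\lambda_0g_0]\le\langle\bar\lambda,z(\theta^*)\rangle+\epsilon\qquad\text{for all }\theta^*.$$

Averaging over proxy-feasible distributions yields $\mathbb E[\lambda_0g_0]\le\bar\lambda_0v^*+\epsilon$. Taking $\theta^*$ to have margin $\gamma$ yields $0\le\bar\lambda_0-\gamma(1-\bar\lambda_0)+\epsilon$.

The claim is trivial if $\epsilon>\gamma/2$. Otherwise $\bar\lambda_0\ge\gamma/4$, and reweighting the models by $\lambda_0$ gives error at most $\epsilon/\bar\lambda_0\le4\epsilon/\gamma$.

*Part 2.* Let $\lambda=(\frac45,\frac1{5m},\dots,\frac1{5m})$. Any $m$ or fewer vectors in $\mathbb R^m$ lie in a closed halfspace through the origin. So there is a $b\in\mathbb R^m$ with $\|b\|_\infty=1$ and

$$\sum_{i\ge1}\big(\phi(\lambda)_i-\lambda_i\big)b_i\le0\qquad\text{for all }\phi\in\Phi.$$

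Take the linear problem with exact proxies and the three vertices

$$\left(\tfrac12,b\right),\qquad(1,-1,\dots,-1),\qquad\left(\tfrac12+\tfrac1{4m}\textstyle\sum_ib_i,\ 0,\dots,0\right).$$

The first vertex minimizes the loss against $\lambda$. Playing this pair therefore gives no $\theta$-regret and no $\Phi$-regret.

If some $b_i\ge1/(8m)$, this vertex violates a constraint by that much. Otherwise some coordinate of $b$ equals $-1$, so $\sum_ib_i\le-\frac78$. The vertex is then suboptimal by at least $7/(32m)$. ∎

**Proof of Lemma 1.** The entries of $\zeta^{(t)}$ lie in $[-1,1]$, and $\langle\lambda^{(t)},\zeta^{(t)}\rangle=0$. By Hoeffding's lemma, each normalizing factor in step 4 is at most $e^{\eta^2/2}$. Since $\lambda_j^{(T+1)}\le1$, for every $j$,

$$\frac1T\sum_t\zeta_j^{(t)}\le\frac{\ln(m+1)}{\eta T}+\frac\eta2=\sqrt{\frac{2\ln(m+1)}T}.$$

The conditional mean of $\zeta^{(t)}_j$ is the true gain of $\phi_j$ in round $t$. Apply the Hoeffding–Azuma inequality and a union bound over $j$. With probability at least $1-\beta$, replacing each $\zeta_j^{(t)}$ by its conditional mean increases every average by at most $\sqrt{2\ln((m+1)/\beta)/T}$. ∎

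**Proof of Lemma 2.** The first game is that of Section 2, with $R=2/\gamma$. Let $P$ be the $\theta$-marginal of its CCE, and put $a=\max\{0,\max_i\mathbb E_P[g_i]\}$.

The second game has $\Lambda=\Delta^m$, $w(\lambda)=(0,\lambda)$ and $u(\lambda,x)=\sum_{i\ge1}\lambda_ix_i$. Let $P'$ be the $\theta$-marginal of its CCE. Applying (2), and then (1) with a model of margin $\gamma$, gives

$$\max_i\mathbb E_{P'}[g_i]\le-\gamma+\epsilon\le-\gamma/2.$$

The mixture $(P+RaP')/(1+Ra)$ therefore satisfies every true constraint. Its objective is at most $\mathbb E_P[g_0]+Ra$. By (3), this is at most $v^*+(1+R)\epsilon\le v^*+3\epsilon/\gamma$. ∎
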